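# Large gaps between near-extreme eigenvalues of the Gaussian β-ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spacing between the $k$-th and $(k+1)$-th largest eigenvalues of the $N\times N$ Gaussian $\beta$-ensemble, for any fixed $\beta>0$ and $k\ge1$. Two regimes are treated. (i) In the edge scaling limit, we prove that the density of the spacing has a large-$r$ expansion to all orders in $r^{-3/8}$, with explicit exponential factor, power and amplitude. (ii) At large finite $N$, we give an explicit asymptotic equivalent of the density for all spacings $d$ with $N^{-1/6}\ll d=O(\sqrt N)$. We also show that the limiting density vanishes like $r^\beta$ at the origin, without evaluating that amplitude. For $\beta=2$ and $k=1$, (i) proves the large-gap formula of Perret and Schehr, including its correction term. The proof uses loop equations written in the frame of one eigenvalue, and takes as input the known left tail of the Tracy–Widom $\beta$ law.

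## 1 Introduction and summary of main results

The law of the maximum of a family of random variables does not say whether this maximum is isolated. That information is carried by the gaps between successive maxima, which are hard to study when the variables are strongly correlated. Eigenvalues of random matrices are a basic example. Their first gap controls the overlap distribution of the spherical spin glass [17] and the halting time of the Toda algorithm [16].

For the Gaussian Unitary Ensemble (GUE), Witte, Bornemann and Forrester [3] expressed the limiting density of the first gap through Painlevé transcendents. Perret and Schehr [1] found a simpler expression and extracted its behavior at small and large argument. Their first large-argument correction rests on an unproved boundary condition. They left open the subleading terms for general Dyson index $\beta$, for which they predicted the leading exponents [1, 2], and the statistics of gaps of order $\sqrt N$. The regime $\beta\gg1$ was studied by saddle point methods in [18].

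The closest rigorous result is due to Liu [4]. For $\beta=2$, he obtained by Riemann–Hilbert analysis the tail probability of the $k$-th gap up to a factor $1+o(1)$. His result covers the edge limit and, for one-cut polynomial potentials, gaps that are small compared with the width of the spectrum. Here we treat every $\beta>0$, obtain the limiting density to all orders, and reach macroscopic gaps. We consider only the Gaussian potential.

The eigenvalues $\Lambda_1>\dots>\Lambda_N$ have joint density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\,e^{-b\sum_i\lambda_i^2},\qquad b=\beta/2 . \tag{1}$$
For $\beta=2$ this is the normalization of [1]. Let $p_k(d,N)$ be the density of $\Lambda_k-\Lambda_{k+1}$. We use two known results, valid for all $\beta>0$.

**(I)** (Ramírez, Rider and Virág [7, Theorem 1.1].) The variables $\sqrt2N^{1/6}(\Lambda_j-\sqrt{2N})$ converge in finite-dimensional distributions to the points $\mathcal A_1>\mathcal A_2>\cdots$ of the Airy$_\beta$ process.

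**(II)** (Duan [5, Theorem 1.1]; predicted in [12].) The function $F_\beta(x)=\Pr(\mathcal A_1\le x)$ has, as $x\to\infty$, the asymptotic expansion
$$F_\beta(-x)\sim\tau_\beta\,x^{\gamma}\,e^{-\frac b{12}x^3+\frac{\sqrt2}3(b-1)x^{3/2}}\Big(1+\sum_{n\ge1}f_nx^{-3n/2}\Big),\qquad\gamma=\frac{b+b^{-1}-3}8 . \tag{2}$$
Liu and Zhang [6, Theorem 1.1] also proved the leading term. They give $\tau_\beta=2^{17/8-25(b+1/b)/24}\,\Gamma_2(1/b\,|\,1,1/b)$, where $\Gamma_2$ is the zeta-normalized Barnes double gamma function. For $\beta=2$, the odd $f_n$ vanish, $f_2=3/64$ and $\tau_2=2^{1/24}e^{\zeta'(-1)}$.

Define
$$\begin{gathered}
B_1=\tfrac{8\sqrt2}3\,b\,k^{3/2},\qquad B_2=\tfrac{2^{11/4}}3(b-1)k^{3/4},\qquad\nu=\tfrac78-\tfrac32bk^2+\tfrac\gamma4,\\
\mathcal K=\frac{2bk}{(2\pi)^k(8b)^{bk^2}}\prod_{j=1}^k\Gamma(jb)\,\Gamma\big(1+(j-1)b\big),\\
A=4k\sqrt{\pi b}\,(8k)^{\gamma/2-1/4}\,e^{(b-1)^2/(2b)}\,\tau_\beta\,\mathcal K .
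\end{gathered}\tag{3}$$
Our main result is the following.

**Theorem 1.** *Fix $\beta>0$ and $k\ge1$. The gap $\mathcal A_k-\mathcal A_{k+1}$ has a continuous density $\tilde p_k$. There are real numbers $c_n=c_n(\beta,k)$ such that, for every $J\ge1$, as $r\to\infty$,*
$$\tilde p_k(r)=A\,r^{\nu}\,e^{-\frac{2\beta k}3r^{3/2}+B_1r^{3/4}+B_2r^{3/8}}\Big(1+\sum_{n=1}^{J-1}c_nr^{-3n/8}+O(r^{-3J/8})\Big). \tag{4}$$
*For $\beta=2$, the odd $c_n$ vanish and*
$$c_2=(8k)^{-3/2}\big(32k^4-62k^2+\tfrac{35}{48}\big). \tag{5}$$

For $\beta=2$ and $k=1$ we get $\nu=-21/32$, $A=2^{-91/48}e^{\zeta'(-1)}/\sqrt\pi$ and $c_2=-1405\sqrt2/1536$, which are the values in [1]. For $\beta=2$ and any $k$, integrating the leading term of (4) gives the Airy tail in [4, Theorem 1.1]. The factor $e^{B_2r^{3/8}}$ is present exactly when $\beta\ne2$.

The second result covers atypically large gaps.

**Theorem 2.** *Fix $\beta>0$ and $k\ge1$. Let $d=d_N$ satisfy $N^{1/6}d\to\infty$ and $d=O(\sqrt N)$. Define $\vartheta>0$ by $\cosh\vartheta=1+d/\sqrt{2N}$, and put $\ell=N^{1/3}\sinh\vartheta$. Then*
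$$p_k(d,N)=(1+o(1))\,\sqrt2N^{1/6}A\,\ell^{2\nu}\,e^{-\beta kN(\sinh\vartheta\cosh\vartheta-\vartheta)+B_1\ell^{3/2}+B_2\ell^{3/4}+\chi(\vartheta)}, \tag{6}$$
*where $\chi(\vartheta)=(b-1)k(\vartheta-\sinh\vartheta)+\frac12bk^2(\cosh\vartheta-1)(\cosh\vartheta-3)$.*

For a macroscopic gap, $\log p_k(d,N)$ thus contains terms of order $N$, $N^{1/2}$, $N^{1/4}$, $\log N$ and $1$, all explicit. We also confirm the small-gap exponent predicted in [1, 2].

**Theorem 3.** *Fix $\beta>0$ and $k\ge1$. The function $r^{-\beta}\tilde p_k(r)$ is nonincreasing, and $\tilde p_k(r)=a_{k,\beta}\,r^\beta(1+O(r))$ as $r\to0$, for some $0<a_{k,\beta}<\infty$.*

The proof sends the $k$ largest eigenvalues to infinity, where they decouple, and brings them back using loop equations. Several ingredients come from earlier work. Outliers are described by powers of the characteristic polynomial as in [11], and interpolation combined with loop equations goes back at least to [10]. The moment argument of Lemma 2 is that of Bourgade, Mody and Pain [9]. For $k$ particles in a fixed interval, Liu and Zhang [6] also integrate from infinity and control tails by log-concavity. Log-concavity of edge gaps was noted in [13].

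What is specific to the present argument is that all distances are measured from the random point $\Lambda_{k+1}$. No hard wall then appears, and a second order counterterm makes the interpolation perturbative while keeping it log-concave.

The paper is organized as follows. Section 2 gives an exact formula at finite $N$, which is analyzed in Section 3. Section 4 deduces the three theorems, and Section 5 concludes. Three technical steps are left to Appendices A, B and C.

## 2 An exact formula for finite $N$

### 2.1 Separating the $k$ largest eigenvalues

Put $M=N-k$, $h=M^{-1/3}$ and $x=\sqrt2M^{1/6}(\lambda-\sqrt{2M})$. The Gaussian weight becomes $e^{-\beta V(x)}$, up to a constant, with $V(x)=x/h+hx^2/4$. Let $\mathcal Z_n$ be the partition function of $n$ ordered particles with this weight. Let $\mathbb E_M$ be the expectation for $M$ particles $x_1>\dots>x_M$, and write
$$a=x_1,\qquad u_i=a-x_i\ge0 .$$
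The rescaled distances $r_1>\dots>r_k>0$ from $\Lambda_1,\dots,\Lambda_k$ to $\Lambda_{k+1}$ have joint density
$$f(\mathbf r)=\frac{\mathcal Z_M}{\mathcal Z_N}\prod_{i<j}(r_i-r_j)^\beta\ \mathbb E_M\prod_{j=1}^k\Big(e^{-\beta V(a+r_j)}\prod_{i=1}^M(r_j+u_i)^\beta\Big). \tag{7}$$
The density (1) is log-concave on the ordered chamber, so $f$ is log-concave by Prékopa's theorem. We denote the marginal density of $r_k$ by $\hat p_M(r)$.

For $\operatorname{Re}z>0$ set $Q(z)=z+h^2z^2/4$, $s=\sqrt Q$, $\phi(z)=\int_0^zs$ and $m=V'-s$. With $z=2h^{-2}(\cosh\theta-1)$,
$$s=\frac{\sinh\theta}h,\qquad m=\frac{e^{-\theta}}h,\qquad\phi=M(\sinh\theta\cosh\theta-\theta),\qquad s''=-\frac1{4s^3}. \tag{8}$$
Introduce the random functions
$$W(z)=\sum_{i=1}^M\frac1{z+u_i},\qquad S(z)=V'(a+z)-W(z),\qquad\sigma=s+as'+\tfrac12a^2s'', \tag{9}$$
and define $L$ by
$$\sum_i\log(z+u_i)-V(a+z)=M(\tfrac12-2\log h)-\phi(z)-as(z)-\tfrac12a^2s'(z)+L(z). \tag{10}$$
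Then $L'=\sigma-S$. As $z\to+\infty$ at fixed $M$, (8) gives $s-V'\to0$, $s'\to V''$ and $\phi=V-M\log z+M(\frac12-2\log h)+o(1)$. Hence $|L(z)|\le o(1)(1+\sum x_i^2)$, with a deterministic $o(1)$.

For $1\le\rho\le\infty$ define
$$T_\rho=-ta-\kappa a^2+\beta\sum_{j=1}^kL(\rho r_j),\qquad t=\beta\sum_js(r_j),\qquad\kappa=b\sum_js'(r_j). \tag{11}$$
By dominated convergence, $\mathbb E_M[a^ne^{T_\rho}]$ is smooth in $\rho<\infty$ and continuous at $\rho=\infty$. Since $s'(\rho r_j)\le s'(r_j)$, (10) shows that $T_\rho$ is a concave function of $(x_1,\dots,x_M)$.

Mehta's integral [15] gives
$$\mathcal Z_n/\mathcal Z_{n-1}=\sqrt{2\pi}\,e^{2bM}(bh)^{-1/2-b(n-1)}\,\Gamma(bn)/\Gamma(b).$$
By Stirling's formula and (10), formula (7) becomes
$$f(\mathbf r)=\mathsf c_M\Big(\frac{b^{1-b}\Gamma(b)}{2\pi}\Big)^kh^{n_*}\prod_{i<j}(r_i-r_j)^\beta\,e^{-\beta\sum_j\phi(r_j)}\ \mathbb E_M\,e^{T_1}. \tag{12}$$
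Here $n_*=2bk^2+(b-1)k$, and $\mathsf c_M=1+O(1/M)$ does not depend on $\mathbf r$.

### 2.2 A useful identity

Let $T$ be $T_\rho$, or $-ta-\kappa a^2$ with arbitrary $t,\kappa\ge0$. Write $\langle\cdot\rangle=\mathbb E_M[\,\cdot\,e^T]/\mathbb E_Me^T$, and let $\|\cdot\|_p$ be the associated norms. Divided differences are written $W[z,z']$, $W[z,z',z'']$ and so on, repeated nodes being allowed.

The vector field $X_z=\sum_i(z+u_i)^{-1}\partial_{x_i}$ satisfies $X_za=1/z$ and $X_zu_i=1/z-1/(z+u_i)$. Therefore
$$\begin{aligned}
X_zL(z')&=W[z,z']-\frac{S(z')-s(z')-as'(z')}z,\\
X_zS(z')&=\frac{S'(z')}z-W[z,z',z'] .
\end{aligned}\tag{13}$$
Its divergence is $-W'(z)-z^{-2}$, because $u_1=0$. Applied to $\beta\sum_{i<j}\log(x_i-x_j)$, it gives $b(W^2+W')$. Applied to $-\beta\sum V(x_i)$, it gives $-2bV'(a+z)W+bMh$. Since $V'^2-Mh=Q$, integration by parts yields the loop equation
$$\Big\langle\Big(b\big[S(z)^2-Q(a+z)\big]+(b-1)W'(z)-z^{-2}+X_zT\Big)\Psi+X_z\Psi\Big\rangle=0 . \tag{14}$$
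It holds for any polynomial $\Psi$ in $a$ and in values and derivatives of $S$. There are no boundary terms, since the density vanishes at collisions and has Gaussian decay.

## 3 Large $N$ asymptotics

Fix $y_0>0$. We take $r_j=r\eta_j$ with $\eta\in[1,2]^k$, and assume that $r$ is large and $y:=h^2r\le y_0$. Constants may depend on $\beta,k,y_0$ and on the order of a moment or expansion, but not on $M,r,\eta,\rho$. Set
$$\delta=r^{-3/4},\qquad\alpha=a/r^{1/4}.$$
In (11) we then have $t\asymp\sqrt r$ and $\kappa\asymp1/\sqrt r$.

### 3.1 A priori bounds

The first lemma is proved in Appendix A.

**Lemma 1.** *Fix $C_0$. For large $M$, $1\le t\le C_0/h$ and $0\le\kappa\le1$, we have $\mathbb E_Me^{-ta}\le e^{Ct^{3/2}}$. For $T=-ta-\kappa a^2$ we have $\|a\|_p\le C_p\sqrt t$ for all $p$.*

Let $\Omega\subset\Omega'$ be the closed discs of center $3/2$ and radii $1$ and $5/4$. For $R\ge1$ put $s_R=s(R)\ge\sqrt R$ and $z_0=R(3+i)/2$. On $R\Omega'$ we have $|z+u_i|\asymp R+u_i$. Moreover
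$$\operatorname{Im}S(z_0)=\tfrac R2\Big(\tfrac h2+\sum_i|z_0+u_i|^{-2}\Big)>0 .$$
Hence, for all $z,z'\in R\Omega'$,
$$|S(z)|+R|S'(z)|+R\,|W[z,z']|+R^2|W[z,z',z']|\le C|S(z_0)| . \tag{15}$$

**Lemma 2.** *Let $0\le q\le R^2$ and $P(z)=S(z)^2-Q(a+z)-q/z$. Let $\mathcal B\ge1+|a|/R$ satisfy $\|\mathcal B\|_p\le C_p$ for all $p$, and put $U=|S(z_0)|+s_R\mathcal B$. Suppose that $|X_zT+bq/z|\le CU/R$ on $R\Omega'$. Then, for all $p$,*
$$\|U\|_p\le C_p's_R,\qquad\big\|\sup\nolimits_{R\Omega}|P|\big\|_p\le C_p's_R/R .$$

*Proof.* On $R\Omega'$ we have $|Q(a+z)|+|q/z|\le Cs_R^2\mathcal B^2$ and $|Q'(a+z)|\le Cs_R^2\mathcal B/R$. By (13) and (15), $|X_zP(z')|\le CU^2/R^2$. Taking $\Psi=P(z)^{n-1}P(\bar z)^n$ in (14) gives
$$\langle|P(z)|^{2n}\rangle\le C\big\langle|P(z)|^{2n-1}U/R+|P(z)|^{2n-2}U^2/R^2\big\rangle .$$
By Hölder's inequality, $\|P(z)\|_{2n}\le C\|U\|_{2n}/R$.

Next, $U^2\le C|P(z_0)|+Cs_R^2\mathcal B^2$. Thus $\|U\|_{2n}^2\le C\|U\|_{2n}+Cs_R^2$, which is the first bound. The second follows from Cauchy's formula on the boundary of $R\Omega'$. ∎

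For the rest of Section 3, take $T=T_\rho$ with $\rho<\infty$ unless stated otherwise, and set
$$R=\rho r,\qquad D(w)=R\,\big(S(Rw)-\sigma(Rw)\big).$$

**Lemma 3.** *If $\langle\alpha^2\rangle\le C_*$, then all moments of $\alpha$ and of $\sup_\Omega|D|$ are bounded by constants depending on $C_*$.*

*Proof.* The measure is log-concave, so Borell's lemma bounds all moments of $\alpha$. By (13) and (15), Lemma 2 applies with $q=0$ and $\mathcal B=1+|a|/r$. Since $Q$ is quadratic,
$$\sigma(z)^2-Q(a+z)=a^3s''\big(s'+\tfrac14as''\big). \tag{16}$$
On $R\Omega$ we have $|s'|\le Cs_R/R$ and $|s''|\le CR^{-3/2}$. Hence $G=\sup_{R\Omega}|S^2-\sigma^2|$ satisfies $\|G\|_p\le Cs_R/R$.

Suppose that $|a|\le c_0R$, with $c_0$ small. Then $|\sigma|\asymp s_R$ on $R\Omega$ and $\operatorname{Im}\sigma(z_0)\ge cs_R$, because the same holds for $s$. We claim that $|S-\sigma|\le CG/s_R$ on $R\Omega$.

If $G\le c_1s_R^2$ with $c_1$ small, then by continuity $S/\sigma$ is close to $1$ on the whole disc, or close to $-1$ on the whole disc. The second case contradicts $\operatorname{Im}S(z_0)>0$. So $|S+\sigma|\ge cs_R$, and the claim follows. If $G>c_1s_R^2$, then $|S-\sigma|\le\sqrt G+2|\sigma|\le CG/s_R$.

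Finally, the event $|a|>c_0R$ has probability $O(R^{-n})$ for every $n$. By (15) and Lemma 2, $\|\sup_\Omega|D|\|_{2p}\le CRs_R\le CR^2$. The Cauchy–Schwarz inequality shows that this event contributes $O(1)$. ∎

### 3.2 Expansion of the loop equation

Put $\mu=y\rho/(4+y\rho)\in[0,1)$ and
$$\hat s(w)=\frac{s(Rw)}{s_R}=\sqrt{w(1-\mu+\mu w)},\qquad\hat m(w)=\sqrt\mu\,w-\hat s(w),$$
$$\varepsilon_1=\frac\delta\rho,\qquad\varepsilon_2=\delta\sqrt{\frac{1-\mu}\rho}.$$
Then $a=R\varepsilon_1\alpha$, $\varepsilon_1\varepsilon_2=1/(Rs_R)$, and $S(Rw)=s_R(\hat s+H)$ with
$$H=\varepsilon_1\alpha\hat s'+\tfrac12\varepsilon_1^2\alpha^2\hat s''+\varepsilon_1\varepsilon_2D .$$
Also, $W(Rw)=s_R(\hat m-H)$ up to a term independent of $w$.

Multiply (14) by $R/s_R$ and put $\hat X_w=(R/s_R)X_{Rw}$. Using (13) and (16), we obtain the exact equation
$$\big\langle\big(2b\,\hat s(w)D(w)+\mathcal M(w)+\mathcal E(w)\big)\Psi+\hat X_w\Psi\big\rangle=0, \tag{17}$$
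where
$$\begin{aligned}
\mathcal M&=(b-1)\hat m'-\frac t{s_Rw}+2b\sum_j\hat m[w,\eta_j],\\
\mathcal E&=bD(2H-\varepsilon_1\varepsilon_2D)-\frac{b\varepsilon_2(1-\mu)\alpha^3}{4\rho\,\hat s^3}\Big(\hat s'+\frac{\varepsilon_1\alpha\hat s''}4\Big)-(b-1)H'-\frac{\varepsilon_1\varepsilon_2}{w^2}\\
&\quad-\frac{2\varepsilon_2\kappa\sqrt r\,\alpha}w-2b\sum_j\Big(H[w,\eta_j]+\frac{H(\eta_j)-\varepsilon_1\alpha\hat s'(\eta_j)}w\Big),\\
\hat X_w\alpha&=\frac{\varepsilon_2}w,\qquad\hat X_wD(w')=(\hat s+H)[w,w',w']+\frac{H'(w')-\varepsilon_1\alpha\hat s''(w')}w .
\end{aligned}$$

Call a function of $(\rho,\eta,y)\in[1,\infty)\times[1,2]^k\times[0,y_0]$ *admissible* if it and all its $\eta$-derivatives are bounded and continuous. Examples are $t/s_R$, $\kappa\sqrt r$, and the divided differences of $\hat m$, $\hat s$ and $1/\hat s$ at the nodes $\eta_j$.

Let $D_I$ denote the divided difference of $D$ at a finite list $I$ of nodes taken from $\eta_1,\dots,\eta_k$. By Cauchy's formula, $|D_I|\le C_I\sup_\Omega|D|$. Let $\mathcal R$ be the algebra of polynomials in $\delta$, $\alpha$ and the $D_I$, with admissible coefficients. Let $\mathcal R_0$ be the subalgebra of polynomials in $\delta$ and $\alpha$ only.

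**Lemma 4.** *For each $\Psi\in\mathcal R$ and $J\ge0$ there is $\Pi\in\mathcal R_0$ such that $\langle\Psi\rangle=\langle\Pi\rangle+O(\delta^J)$ whenever $\langle\alpha^2\rangle\le C_*$.*

*Proof.* Divide (17) by $2b\hat s(w)$ and take the divided difference in $w$ at the nodes $I$. By the chain rule and the Leibniz rule for divided differences, all terms belong to $\mathcal R$.

Every term of $\mathcal E$, of $\hat X_w\alpha$ and of $\hat X_wD(w')-\hat s[w,w',w']$ contains a factor $\varepsilon_1$ or $\varepsilon_2$. Therefore
$$\langle D_I\Psi\rangle=\Big\langle\psi_I\Psi+\sum_{I'}\psi_{II'}\frac{\partial\Psi}{\partial D_{I'}}\Big\rangle+\delta\,\langle\Psi'\rangle ,$$
with admissible $\psi_I,\psi_{II'}$ and with $\Psi'\in\mathcal R$.

We argue by induction on $J$ and, for fixed $J$, on the degree in the variables $D_I$. The case $J=0$ is Lemma 3, and degree zero is trivial. In the identity above, the first bracket has lower degree than $D_I\Psi$, and the second is needed only to order $J-1$. ∎

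### 3.3 Bringing the eigenvalues back from infinity

By (11), $\rho\,\partial_\rho T_\rho=-2b\sum_j\eta_jD(\eta_j)$. We first integrate the deterministic part of this quantity. Put $z_j=\rho r_j$ and $\omega_j=e^{-\theta(z_j)}$. From (8),
$$\frac{dz}s=\frac{2\,d\theta}h,\qquad z_j=\frac{(1-\omega_j)^2}{h^2\omega_j},\qquad m[z_i,z_j]=-\frac{h\,\omega_i\omega_j}{1-\omega_i\omega_j}.$$
Differentiation then shows that $\sum_j\eta_j\mathcal M(\eta_j)/\hat s(\eta_j)=\rho\,\partial_\rho\log\mathcal G$, where
$$\mathcal G(\rho)=\prod_j(1-\omega_j^2)^{1-b}\prod_{i,j=1}^k(1-\omega_i\omega_j)^{-2b}\,\exp\Big(2th\sum_j\frac{\omega_j}{1-\omega_j}\Big).$$
Note that $\mathcal G(\infty)=1$.

Set $Y_\rho[\Psi]=\mathbb E_M[\Psi e^{T_\rho}]/\mathcal G(\rho)$. Equation (17) at $w=\eta_j$ gives
$$\rho\,\partial_\rho Y_\rho[\alpha^n]=Y_\rho\Big[\sum_j\frac{\eta_j\mathcal E(\eta_j)\alpha^n+n\varepsilon_2\alpha^{n-1}}{\hat s(\eta_j)}\Big]=\frac\delta{\sqrt\rho}\,Y_\rho[\Psi_n],\qquad\Psi_n\in\mathcal R. \tag{18}$$

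We can now remove the hypothesis on $\langle\alpha^2\rangle$. By Lemma 1, we may choose $C_*$ so that $\langle\alpha^2\rangle\le C_*-1$ at $\rho=\infty$. On any interval $[\rho_0,\infty)$ where $\langle\alpha^2\rangle\le C_*$, Lemma 3 and (18) give
$$|\partial_\rho\langle\alpha^2\rangle|+|\partial_\rho\log Y_\rho[1]|\le C\delta\rho^{-3/2}.$$
So $\langle\alpha^2\rangle\le C_*-1+2C\delta$ on that interval. For large $r$, continuity in $\rho$ shows that the bound $C_*$ holds on all of $[1,\infty]$. It also follows that $Y_\rho[1]=Y_\infty[1](1+O(\delta))$.

Integrating (18) gives
$$Y_\rho[\alpha^n]=Y_\infty[\alpha^n]-\delta\int_\rho^\infty Y_{\rho'}[\Psi_n]\,\rho'^{-3/2}\,d\rho' .$$
Replace $\Psi_n$ by an element of $\mathcal R_0$ using Lemma 4, and substitute the identity into itself. Each substitution gains a factor $\delta$, and integration against $\rho'^{-3/2}d\rho'$ preserves admissibility. Hence, for every $J\geq1$, there is $\Pi\in\mathcal R_0$ with
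$$\mathbb E_Me^{T_1}=\mathcal G(1)\,\mathbb E_M\Big[e^{-ta-\kappa a^2}\big(1+\delta\,\Pi+O(\delta^J)\big)\Big]. \tag{19}$$
Here and below, an $O$-term inside an expectation is deterministic.

### 3.4 Integration over the upper eigenvalues

Now let $s,\phi,\theta$ be evaluated at $r$, and put
$$\Xi[\Psi]=\mathbb E_M\big[\Psi\,e^{-\beta ks\,a-bks'a^2}\big].$$

**Proposition 5.** *For every $J\ge1$ there is a polynomial $\Pi(\delta,\alpha)$, with coefficients continuous in $y\in[0,y_0]$, such that for large $r$ and $h^2r\le y_0$,*
$$\hat p_M(r)=\mathsf c_M\,\mathcal K\,s^{1-3bk^2}\,e^{-\beta k\phi+n_*\theta+2bk^2(1+e^{-\theta})}\ \Xi\big[1+\delta\,\Pi+O(\delta^J)\big]. \tag{20}$$

*Proof.* At $\eta=(1,\dots,1)$ we have
$$h^{n_*}\mathcal G(1)=\big(e^\theta/(2s)\big)^{n_*}e^{2bk^2(1+e^{-\theta})}.$$
For $k=1$, (12) and (19) now give the result.

For $k\ge2$, write $r_j=r+v_j/s$ with $v_1>\dots>v_k=0$. Then $\eta_j=1+\delta^2v_j(1+y/4)^{-1/2}$. Consider first $v_1\le\delta^{-1/2}$. With admissible functions $\psi_i$ independent of $\rho$, we have
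$$\begin{gathered}
\phi(r_j)=\phi(r)+v_j+\delta^2v_j^2\,\psi_1(\eta_j),\qquad h^{n_*}\mathcal G(1)=r^{-n_*/2}e^{\psi_2(\eta)},\\
ta+\kappa a^2=\delta^{-1}\psi_3(\eta)\,\alpha+\psi_4(\eta)\,\alpha^2 .
\end{gathered}$$
For the second relation, use $\theta(r_j)=2\operatorname{arsinh}(\sqrt{y\eta_j}/2)$ and $h=\sqrt{y/r}$.

By Lemma 1, the $\eta$-derivatives of order $n$ of $\mathbb E_M[\alpha^ie^{-ta-\kappa a^2}]$ are $O(\delta^{-n})\,\mathbb E_Me^{-ta-\kappa a^2}$. Apply Taylor's formula at $\eta=(1,\dots,1)$ in (12) and (19). This writes $f$ as a factor independent of $v$ times
$$\prod_{i<j}(v_i-v_j)^\beta e^{-\beta\sum v_j}\ \Xi\big[1+\delta\,\tilde\Pi(\delta,\alpha,v)+O\big(\delta^J(1+v_1)^{C}\big)\big],$$
where $\tilde\Pi$ is a polynomial. The first derivative bounds show that the last factor is $\Xi[1](1+O(\delta^{1/2}))$ throughout this region.

Fix an interior point $v^*$. On the face $v_1=\delta^{-1/2}$ we therefore have $f(v)\le e^{-cv_1}f(v^*)$. By log-concavity along rays from $v^*$, the same bound holds for $v_1\ge\delta^{-1/2}$. That region is negligible to all orders.

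It remains to integrate the polynomial over $v$. The Laguerre–Selberg integral [15] reads
$$\int\prod_{i<j\le k}(v_i-v_j)^\beta e^{-\beta\sum v_j}\,dv_1\cdots dv_{k-1}=k\beta^{1-k-bk(k-1)}\prod_{j=1}^k\frac{\Gamma(jb)\Gamma(1+(j-1)b)}{\Gamma(b)} .$$
The change of variables contributes $s^{-(k-1)(1+bk)}$. Collecting the factors gives $\mathcal Ks^{1-3bk^2}$, and hence (20). ∎

## 4 Application to the distribution of the $k$-th gap

### 4.1 The limiting density and its behavior for small argument

Let $g_M(r)=r^{-\beta}\hat p_M(r)$. It is a marginal of the joint density with the repulsion factor between $\Lambda_k$ and $\Lambda_{k+1}$ removed. It is therefore log-concave.

Write the rescaled positions of these two eigenvalues as $c\pm r/2$. The integrand depends on $r$ through $e^{-\beta hr^2/8}\prod_i\big((x_i-c)^2-r^2/4\big)_+^\beta$, where the product runs over the other particles. So $g_M$ is nonincreasing, and in particular $g_M(r)\le(\beta+1)r^{-\beta-1}$.

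By Helly's theorem, every subsequence of $(g_M)$ has a further subsequence converging pointwise on $(0,\infty)$. The limit $g$ is nonincreasing and log-concave. By (I), $r^\beta g(r)$ is a density of $\mathcal A_k-\mathcal A_{k+1}$.

By (20) with $J=1$, Lemma 1 and (I), $g(r)>0$ for large $r$. Thus $g$ is positive everywhere, hence continuous, hence independent of the subsequence. This proves that $\hat p_M(r)\to\tilde p_k(r):=r^\beta g(r)$ for every $r>0$.

Finally, $\log g$ is concave and nonincreasing, so it is Lipschitz on $(0,1]$. This proves Theorem 3.

### 4.2 Asymptotic behavior for large argument

Let $M\to\infty$ in (20) at fixed large $r$. Then $y,\theta\to0$, $s\to\sqrt r$ and $\phi\to\frac23r^{3/2}$. The functions $a^ne^{-\beta ksa-bks'a^2}$ are bounded and converge uniformly in $a$. By (I),
$$\tilde p_k(r)=\mathcal K\,r^{\frac{1-3bk^2}2}e^{-\frac{2\beta k}3r^{3/2}}\ \mathbb E\Big[e^{-2bk\alpha/\delta+bk(4k-\alpha^2/2)}\big(1+\delta\,\Pi+O(\delta^J)\big)\Big], \tag{21}$$
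where now $\alpha=\mathcal A_1/r^{1/4}$ and $\Pi$ is taken at $y=0$.

Integrate by parts and put $\alpha=-u$. The expectation becomes
$$\frac{2bk}\delta\int_{\mathbb R}e^{2bku/\delta+bk(4k-u^2/2)}\big(1+\delta\,\hat\Pi(\delta,u)\big)\,F_\beta(-ur^{1/4})\,du ,$$
with a polynomial $\hat\Pi$ and a relative error $O(\delta^J)$.

For small fixed $u_0>0$, the region $u\le u_0$ contributes $O(\delta^{-1}e^{2bku_0/\delta})$, which is exponentially negligible. For $u\ge u_0$ we insert (2). The large part of the exponent is
$$\frac b\delta\Big(2ku-\frac{u^3}{12}\Big)+\frac{\sqrt2(b-1)}{3\sqrt\delta}\,u^{3/2}.$$
The first term is uniformly concave on $u\geq u_0$, with its maximum at $u_*=\sqrt{8k}$. With $u=u_*+\sqrt\delta\,x$, the exponent equals
$$B_1r^{3/4}+B_2r^{3/8}-\frac{bu_*}4x^2+(b-1)\sqrt{\frac{u_*}2}\;x+O\big(\sqrt\delta\,(1+|x|^3)\big).$$

By concavity, the range $|x|>\delta^{-1/10}$ is negligible to all orders. On the remaining range, Taylor expansion and termwise integration give a series in $\sqrt\delta=r^{-3/8}$. Since $4k-u_*^2/2=0$, its leading term is
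$$\frac{2bk}{\sqrt\delta}\ \tau_\beta\,(u_*r^{1/4})^\gamma\,\sqrt{\frac{4\pi}{bu_*}}\ e^{(b-1)^2/(2b)}\,e^{B_1r^{3/4}+B_2r^{3/8}} . \tag{22}$$
Together with (21), this proves (4) with the constants (3).

For $\beta=2$, neither the exponent nor the series in (2) contains odd powers of $\sqrt\delta$. Laplace's method then produces only integer powers of $\delta$. The value (5) is computed in Appendix C, which completes the proof of Theorem 1.

### 4.3 Atypically large gaps

We need the finite size correction to the Laplace transform of the largest eigenvalue. It is proved in Appendix B.

**Lemma 6.** *Let $M,t\to\infty$ with $ht$ bounded. Then*
$$\mathbb E_Me^{-ta}=(1+o(1))\exp\Big(-\frac{b-1}{2b}\,ht+\frac{h^2t^2}{8b}\Big)\,\mathbb E\,e^{-t\mathcal A_1}.$$
*Moreover, for $T=-ta$, we have $a/\sqrt{t/b}\to-2$ in probability.*

Take $r=\sqrt2M^{1/6}d$, with $d$ as in Theorem 2, and $t=2bks$. Then $ht=2bk\sinh\theta$ and $ks't=bk^2\cosh\theta$. Lemma 6 gives
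$$\Xi[1]\sim\exp\Big(-4bk^2\cosh\theta-(b-1)k\sinh\theta+\tfrac12bk^2\sinh^2\theta\Big)\,\mathbb E\,e^{-2bks\mathcal A_1}.$$
The computation leading to (22), with $s$ in place of $\sqrt r$, gives
$$\mathcal Ks^{1-3bk^2}\,\mathbb E\,e^{-2bks\mathcal A_1}\sim A\,s^{2\nu}e^{B_1s^{3/2}+B_2s^{3/4}} .$$

We insert both relations in (20) and pass from $M$ to $N$. We have $\cosh\theta=1+d/\sqrt{2M}$, so $\partial_M\phi=\sinh\theta-\theta$ at fixed $d$. Hence
$$-\beta k\phi=-\beta kN(\sinh\vartheta\cosh\vartheta-\vartheta)+2bk^2(\sinh\vartheta-\vartheta)+o(1).$$
Also $s=\ell(1+O(1/N))$ and $\ell^{3/2}=O(\sqrt N)$, so $s$ may be replaced by $\ell$. The bounded terms in the exponent add up to $\chi(\vartheta)+o(1)$. Since $p_k(d,N)=\sqrt2M^{1/6}\hat p_M(r)$, Theorem 2 follows.

## 5 Conclusion and perspectives

For every fixed $\beta>0$ and $k\ge1$, formula (20) reduces the density of a large $k$-th gap, to any order, to an average over the largest eigenvalue alone. This gives the complete expansion at the edge and an explicit equivalent up to macroscopic gaps.

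Several questions remain. We have not evaluated $a_{k,\beta}$, which equals $k/2$ for $\beta=2$ [1, 4]. Our estimates are not uniform in $\beta$ or $k$, and we have not treated the density of states near the maximum studied in [1]. An extension of Theorem 2 to non-convex potentials would require a substitute for log-concavity.

## Appendix A. Proof of Lemma 1

We use a test vector as in Ledoux and Rider [14]. By [8], the ensemble (1) with $M$ particles is the spectrum of a symmetric tridiagonal matrix with independent entries. The diagonal entries are centered Gaussians of variance $1/\beta$, and the off-diagonal entries are $\chi_{\beta(M-i)}/\sqrt{2\beta}$.

For $l\ge1$, the density of $\chi_l$ is log-concave relative to the standard Gaussian. Hence $\mathbb E\chi_l\ge\sqrt{l-1}$ and $\mathbb Ee^{\lambda(\chi_l-\mathbb E\chi_l)}\le e^{\lambda^2/2}$.

Let $n=\lceil\sqrt t/h\rceil=O(\sqrt M)$. Take the unit vector with entries $\sqrt{2/n}\,\sin(\pi i/n)$ for $i<n$, and $0$ otherwise. Its Rayleigh quotient has mean at least $\sqrt{2(M-n-1/\beta)}\,\cos(\pi/n)$.

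After rescaling, $a$ is bounded below by a sum of independent variables whose mean is at least $-Ch^{-2}(n/M+n^{-2})\ge-C\sqrt t$. This sum is sub-Gaussian with variance parameter at most $C/(hn)\le C/\sqrt t$. Thus $\mathbb E_Me^{-ta}\le e^{Ct^{3/2}}$, and the same holds at $2t$.

By (I), $a$ is tight, so $\mathbb E_Me^{-ta-\kappa a^2}\ge e^{-Ct}$. On the event $|a|>u\sqrt t$ we have $e^{-ta}\le e^{-ut^{3/2}}(1+e^{-2ta})$. The tilted probability of this event is therefore at most $2e^{(C-u)t^{3/2}}$, which gives the moment bounds. ∎

## Appendix B. Proof of Lemma 6

This lemma is a Laplace transform counterpart of the moving wall expansion of Duan [5], and we follow his device of evaluating the loop equation at the zero of its linear coefficient. We include a proof in the form needed here.

Take $T=-ta$, with $t$ large and $ht\le C$. Put $R=\sqrt{t/b}$ and $\hbar=R^{-3/2}$, so that $h=O(R^{-2})$. Define
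$$\hat S(w)=\frac{S(Rw)}{\sqrt R}=\hat S_0(w)+\hbar\hat D(w),\qquad\hat S_0(w)=\frac{w-1}{\sqrt w},\qquad a=R(-2+\hbar\xi).$$
By Lemma 1, Lemma 2 applies with $q=R^2$ and $\mathcal B=1+|a|/R$. It shows that $G=\sup_\Omega|\hat S^2-\hat S_0^2-\hbar\xi|$ satisfies $\|G\|_p\le C_p\hbar$.

*Moment bounds.* Suppose that $G\le c$, with $c<1/4$ small. The function $\hat S$ is real and increasing on $[\frac12,\frac52]$. Since $\hat S_0^2$ takes the values $\frac12,0,\frac12$ at $w=\frac12,1,2$, the function $\hat S^2$ is not monotone on $[\frac12,2]$. So $\hat S$ has a zero there.

Evaluating at this zero and at $w=1$ gives $|\hbar\xi|\le G$. Thus $|\hat S^2-\hat S_0^2|\le2G$ on $\partial\Omega$, where $\hat S_0$ does not vanish. Since $\hat S(\frac52)>0$, continuity gives $|\hat S-\hat S_0|\le CG$ on $\partial\Omega$, and hence on $\Omega$.

The event $G>c$ has probability $O(\hbar^n)$ for every $n$. Also, $\hbar\xi$ and $\hbar\sup_\Omega|\hat D|$ have bounded moments, by Lemmas 1 and 2 and (15). Therefore $\xi$ and $\sup_\Omega|\hat D|$ have bounded moments of all orders.

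*The mean of $a$.* Multiplied by $\sqrt R$, equation (14) reads
$$\Big\langle\Big(2b\hat S_0\hat D-b\xi-(b-1)\hat S_0'+\hbar\big(b\hat D^2-(b-1)\hat D'-w^{-2}\big)+\mathcal J\Big)\Psi+\sqrt R\,X_{Rw}\Psi\Big\rangle=0 . \tag{23}$$
Here $\mathcal J(w)=\sqrt R\,\big(\frac{b-1}2h-\frac b4h^2(a+Rw)^2\big)$ is $O(\hbar)$ in every $L^p$. By (13),
$$\sqrt R\,X_{Rw}\hat D(w')=\hat S'(w')/w+\hat S[w,w',w'] .$$

Subtract from (23) its value at $w=1$, which eliminates $\xi$. Take $\Psi=1$ and then $\Psi=\hat D(w')$, with $w,w'\in\partial\Omega$. This shows that $\langle\hat D(w)\rangle$ and $\langle\hat D(w)\hat D(w')\rangle$ equal functions independent of $M$ and $t$, up to $O(\hbar)$. By Cauchy's formula,
$$\langle b\hat D(1)^2-(b-1)\hat D'(1)-1\rangle=c_\beta+O(\hbar),$$
where $c_\beta$ depends only on $\beta$.

Now (23) at $w=1$ with $\Psi=1$ gives $b\langle\xi\rangle=1-b+c_\beta\hbar+\langle\mathcal J(1)\rangle+O(\hbar^2)$. Consequently
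$$\partial_t\log\mathbb E_Me^{-ta}=-\langle a\rangle=\psi(t)-\frac{(b-1)h}{2b}+\frac{h^2t}{4b}+O(t^{-7/4}),$$
with $\psi$ independent of $M$.

*Conclusion.* At any fixed $t$, (I) and Lemma 1 give $\mathbb E_Me^{-ta}\to\mathbb Ee^{-t\mathcal A_1}$. Integrate the last display over $[t_1,t]$, once for the given $M$ and once for a size tending to infinity, and subtract. This gives the first claim with an error $O(t_1^{-3/4})+o(1)$ in the logarithm, and $t_1$ can be taken arbitrarily large. The second claim follows from the moment bound on $\xi$. ∎

## Appendix C. Large $r$ expansion: beyond the leading order

We compute $\Pi_1(\alpha)=\Pi(0,\alpha)$ in (21). At this order we may set $y=0$ and $\eta_j=1$ in (18). Then $t/s_R=2bk/\sqrt\rho$ and $\kappa\sqrt r=bk/2$. Lemma 4 replaces $D(1)$ by
$$-\frac{\mathcal M(1)}{2b}=\frac{b-1+2bk}{4b}+\frac k{\sqrt\rho}.$$
The coefficient of $\delta$ in $\mathcal E(1)$ is therefore
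$$\mathcal E_1=-\frac{bk\alpha}{\rho^{1/2}}+\frac{(b-1+2bk)\alpha}{2\rho}+\frac{bk\alpha-b\alpha^3/8}{\rho^{3/2}} .$$
It contributes $-k\int_1^\infty\mathcal E_1\,d\rho/\rho$ to $\Pi_1$.

In Section 3.4, the only further term of order $\delta$ is $-b\delta\alpha\sum v_j$, which comes from $ta$. By homogeneity, $\beta\sum v_j$ has mean $(k-1)(1+bk)$ under the Laguerre weight. Adding the two contributions gives, for all $\beta$,
$$\Pi_1(\alpha)=\frac{bk}{12}\,\alpha^3+\Big(\frac12-\frac{bk^2}6\Big)\alpha .$$

Now let $b=1$. Three terms of relative order $\delta$ arise in Section 4.2. The first is $\Pi_1(-u_*)=-(k^2+1)u_*/2$. The integration by parts gives $-u_*/2$. Finally, with $g(u)=u^{-1/8}e^{-ku^2/2}$, the first Laplace correction and the coefficient $f_2$ give
$$\Big[\frac{g''}{ug}-\frac{g'}{u^2g}+\frac5{12u^3}+\frac3{64u^3}\Big]_{u=u_*}=\frac{64k^4+2k^2+35/48}{u_*^3}.$$
Since $u_*^4=64k^2$, the sum of the three terms is (5).
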